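# ARCS Meets Kakeya: The Outlier Tolerance of Axis-First Rotation Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The outlier removal step of ARCS+ searches for a 3D rotation axis first: it keeps the best axis on each of several meridians, then searches for the angle. It was proposed without a guarantee. We study its tolerance to adversarial outliers, for unit vectors and $k$ well-spread inliers, with noise and grid spacing below fixed small multiples of the inlier threshold $c$. We assume that no rotation fits more than $t\le k/8$ outliers. We first prove that, after both point sets are randomly rotated, the method tolerates on the order of $k^2/(t\log(k/t))$ outliers whose residuals at the true rotation are bounded below by a constant. Dropping the residual condition costs at most two more logarithms. We next build outliers from a Besicovitch set to show that the first bound is optimal, logarithm included, when $c$ is at most a small multiple of $(t/k)^2$. Finally, we show that keeping only the globally best axis can be much worse. When $c$ is at most a small multiple of $t/k$, that variant tolerates on the order of $k+c^{1+o(1)}k^3/t^2$ outliers. The positive half of this last result uses the recently announced Kakeya maximal estimate in three dimensions.

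## 1. Introduction

> *To them, I said, the truth would be literally nothing but the shadows of the images.*
> Plato, *Republic* VII (tr. Jowett)

A rotation leaves heights along its axis unchanged. One can therefore attack the Wahba problem [2] with outliers by looking for the axis first. Peng, Tsakiris and Vidal [1] turned this observation into the algorithm $\texttt{ARCS+}_{\texttt O}$, which handles millions of correspondences. They noted that it has no guarantee, and asked why its error is comparable to its grid spacing [1, §6]. We give a guarantee of this kind and determine how far it can be improved.

**Problem 1** (*robust rotation search*). Fix thresholds $0<c\le 1/10$ and $\bar c=c/10$. We are given $\ell=k+M$ pairs $(y_i,x_i)\in\mathbb S^2\times\mathbb S^2$. The $k$ *inliers* satisfy $\|y_i-R^*x_i\|\le\bar c/2$ for an unknown $R^*\in\mathrm{SO}(3)$. The other $M$ pairs are *outliers*. The task is to estimate $R^*$.

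A rotation $R$ *fits* $(y,x)$ if $\|y-Rx\|\le c$. We use three conditions:

- The inliers are *spread* if, for every unit vector $m$, at most $k/2$ of them have $|m\cdot x_i|<1/4$.
- The outliers are *$t$-scattered* if no rotation fits more than $t$ of them.
- The outliers are *$\Delta$-gross*, with $0\le\Delta\le1$, if each has $\|y_i-R^*x_i\|\ge\Delta$. For $\Delta=0$ this is no restriction.

Throughout, $t$ is an integer with $1\le t\le k/8$. Matrix norms are operator norms, $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$, and $c_0>0$ is a sufficiently small absolute constant.

**Algorithm 1** ($\texttt{ARCS+}_{\texttt O}$ in a random frame).

1. Draw independent uniform rotations $V,W$, and replace each $(y_i,x_i)$ by $(Wy_i,Vx_i)$.
2. For $j=1,\dots,s$, put $\phi_j=(2j-1)\pi/(2s)$. On the meridian $\{(\sin\theta\cos\phi_j,\sin\theta\sin\phi_j,\cos\theta):0\le\theta\le\pi\}$, find a *candidate* $b_j$ that maximizes the number of pairs with $|(y_i-x_i)\cdot b_j|\le\bar c$.
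3. Among all rotations about candidate axes, find one that fits the most pairs. Return it, in the original frame, as $\hat R$.

Lines 2 and 3 are $\texttt{ARCS+}_{\texttt O}$, and take $O(s\ell\log\ell)$ time by interval stabbing [1, §4.2]. Ties are broken arbitrarily. The input is fixed before $V,W$ are drawn.

**Theorem 1** (*guarantee*). *Suppose that the inliers are spread, the outliers are $t$-scattered and $\Delta$-gross, and $s\ge2\pi/\bar c$. Put $\Lambda=\log\big(8/\max\{\Delta,t/k\}\big)$. Then Algorithm 1 satisfies*
$$\mathbb P\big(\|\hat R-R^*\|>5c\big)\lesssim\frac{Mt\log(k/t)}{k^2}\,\Lambda^2 .$$

With the smallest permitted $c$, the error bound is of order $1/s$ plus the noise level. The factor $\Lambda$ is constant when $\Delta$ is, and $\Lambda\lesssim\log(k/t)$ always.

**Theorem 2** (*limit*). *Let $c\le c_0t/k$. For every $R^*$ there is a $t$-scattered, $1$-gross set of $M\lesssim k^2/t$ outliers such that, for any $k$ inliers, any $s$ and any $\rho>0$, Algorithm 1 satisfies*
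$$\mathbb P\big(\|\hat R-R^*\|\le\rho\big)\lesssim\rho+ck/t .$$
*If $c\le c_0(t/k)^2$, the same holds with*
$$M\lesssim\frac{k^2}{t\log(k/t)} .$$

For gross outliers and small $c$, the two theorems match up to a constant. No finer grid overcomes Theorem 2, and as $c\to0$ neither does any fixed number of restarts.

Line 2 was motivated as an approximation to maximizing the axis count over all of $\mathbb S^2$. The *global variant* of Algorithm 1 solves that problem exactly and takes the maximizer as its only candidate.

**Theorem 3** (*global variant*). *The global variant has the following properties.*

*(i) Suppose that the inliers are spread and the outliers are $t$-scattered. For every $\varepsilon>0$,*
$$\mathbb P\big(\|\hat R-R^*\|>5c\big)\le C_\varepsilon\,\frac{Mt^2}{c^{1+\varepsilon}k^3}.$$
*This probability is zero if $M<k/2$.*

*(ii) If $c\le c_0t/k$, some $t$-scattered, $1$-gross set of $M\lesssim k+ck^3/t^2$ outliers makes this probability at least $1/2$, whatever the inliers are.*

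*(iii) If $c\le c_0/k^2$, some $1$-scattered, $1$-gross set of $k+1$ outliers gives $\mathbb P(\|\hat R-R^*\|\le\rho)\lesssim\rho+ck$ for all $\rho>0$, whatever the inliers are.*

On the input of (iii) with spread inliers, the global variant reaches error $5c$ with probability $O(1/k)$. Algorithm 1 misses that error with probability $O(\log k/k)$.

**Table 1.** Order of the number of $1$-scattered, $1$-gross outliers for which error at most $5c$ is assured with probability above $1/2$, given $k$ spread inliers.

| Method | Outliers tolerated | Sharp when |
|---|---|---|
| $\texttt{ARCS+}_{\texttt O}$, fixed frame (Remark 2) | $k$ | $c\le c_0/k$ |
| Global variant, random frame | $k+c^{1+o(1)}k^3$ | $c\le c_0/k$ |
| $\texttt{ARCS+}_{\texttt O}$, random frame | $k^2/\log k$ | $c\le c_0/k^2$ |

**Remark 1** (*assumptions*). The uniform distribution gives mass $1/4$ to each slab $|m\cdot x|<1/4$, so large uniform samples are spread with high probability. Scatteredness prevents the outliers from forming a second solution. Under these two conditions, exact consensus maximization over $\mathrm{SO}(3)$ succeeds for every $M$ (see the proof of Lemma 1). The experiments of [1] use $\bar c=c$, whereas our guarantees use $\bar c=c/10$. Our counterexamples work for every $\bar c\in[c/10,c]$.

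## 2. Prior Art: Random Versus Adversarial Outliers

Tolerance to a large majority of outliers is known for several fast methods when the outliers are random. Dual principal component pursuit tolerates quadratically many random outliers in subspace recovery [4]. Least unsquared deviations recovers a rotation from enough uniformly distributed data at any fixed outlier rate below one [5]. For arbitrary data, GORE [3] removes only pairs that lie outside an optimal consensus set, but takes $O(\ell^2\log\ell)$ time.

For axis-first search, the evidence we know of is experimental. The method of [6] votes for the axis over the whole sphere. In [7], decomposed methods, ARCS included, are observed to fail when outliers that share an axis outnumber the inliers. Remark 2 formalizes that observation. Theorem 1 shows that a random frame removes this weakness, and Theorem 2 identifies the obstruction that remains.

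The closest mathematical result is due to Alon, Katchalski and Pulleyblank [8]. For any $n$ disjoint congruent disks in the plane, there is a direction in which every line meets $O(\sqrt{n\log n})$ of them, and this is sharp. Theorems 1 and 2 show that the same phenomenon governs $\texttt{ARCS+}_{\texttt O}$. We borrow Córdoba's second-moment argument [9] and a Besicovitch construction in the form given by Keich [10]. The additional work is to find the planar problem inside the algorithm, to weight the pairs that it sees at very different scales, and to build one input that defeats all meridians in almost all frames.

Only Theorem 3(i) uses a deep outside result. It relies on the three-dimensional Kakeya maximal estimate of the preprint [12], which strengthens the Kakeya set theorem of Wang and Zahl [11].

## 3. Axis-First Search: Success & Failure

**Basic Idea.** Put $U=W^\top V$, and write an axis $b$ as $b=Va$. Then $U$ is uniform and independent of $V$. In the original frame, line 2 counts the pairs that *pass* $a$, meaning that
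$$|y\cdot Ua-x\cdot a|\le\bar c .$$
We call $y\cdot Ua-x\cdot a$ the *test value*. It is odd and $2$-Lipschitz in $a$. Line 3 searches the circle
$$L(a)=\{R\in\mathrm{SO}(3):Ra=Ua\}.$$
Each meridian, together with its antipodes, is a great circle through $o=V^\top e_3$.

Unit quaternions identify $\mathrm{SO}(3)$ with projective 3-space. The rotations that fit a pair then form a tube, $L(a)$ is a line through $U$, and a meridian is a plane through $U$. Roughly, line 2 counts the tubes that a line of sight from $U$ meets, whether or not it meets them at the same place. In Algorithm 1, the true line of sight competes only with the lines in one plane. In the global variant, it competes with all lines through $U$.

Replacing $y_i$ by $R^{*\top}y_i$ and $W$ by $WR^*$ does not change the distribution of the frame. **We therefore assume $R^*=I$**, except in Remark 2. Let $a^*$ be the axis of $U$. At $a^*$, every inlier has test value at most $\bar c/2$ in magnitude. The line $\pm a^*$ is uniform and independent of the angle $\omega$ of $U$, which has density $\frac2\pi\sin^2\frac\omega2$ on $[0,\pi]$.

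**Lemma 1** (*success*). *Suppose that the inliers are spread and the outliers are $t$-scattered. If more than $k/2$ inliers pass some candidate $a$, then $\|\hat R-I\|\le5c$.*

*Proof.* Each of these inliers has $|x_i\cdot(Ua-a)|\le3\bar c/2$. Since the inliers are spread, $\|Ua-a\|\le6\bar c$. The smallest rotation taking $a$ to $Ua$ lies in $L(a)$ and is within $6\bar c$ of $I$, so it fits every inlier.

Hence $\hat R$ fits at least $k$ pairs, and at least $k-t>k/2$ of them are inliers. One of these has $|x_i\cdot m|\ge1/4$, where $m$ is a unit vector orthogonal to the axis of $\hat R$. Thus $\|\hat R-I\|/4\le\|\hat Rx_i-x_i\|\le c+\bar c/2$. ∎

If $\|\hat R-I\|\le\rho$, the candidate $a$ that produced $\hat R$ has $\|Ua-a\|\le\rho$. A fixed gross outlier rarely passes such an axis.

**Lemma 2** (*failure*). *Fix unit vectors with $\|y-x\|\ge1$, and let $\rho,\xi>0$. The probability that some unit $a$ satisfies both $\|Ua-a\|\le\rho$ and $|y\cdot Ua-x\cdot a|\le\xi$ is $\lesssim\rho+\xi$.*

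*Proof.* Such an $a$ has $|(y-x)\cdot a|\le\xi+\rho$. Put $g=2\sin(\omega/2)$. Since $\|Ua-a\|=g\|a\times a^*\|$, the vector $a$ is within $\sqrt2\rho/g$ of $\pm a^*$. Hence
$$|(y-x)\cdot a^*|\le\xi+\rho+3\rho/g .$$
Given $g$, the probability of this inequality is at most its right-hand side. Finally, $\mathbb E[1/g]=2/\pi$. ∎

**Remark 2** (*fixed frame*). Omit line 1, and let $c\le c_0/k$. Let $R^*$ be a quarter turn about $e_1$, and take the outliers
$$x_p=-e_1,\qquad y_p=(\cos5cp,\ \sin5cp,\ 0),\qquad p=1,\dots,k+1 .$$
They are $1$-scattered and $1$-gross. All of them pass $e_3$, which lies on every meridian. So every candidate $b$ is passed by an outlier, which forces $|b\cdot e_1|\lesssim ck$. For the candidate with $\hat Rb=b$, we get $\|\hat R-R^*\|\ge\|b-R^*b\|\ge1$. Conversely, if $s\ge2\pi/\bar c$, some candidate is passed by at least $k$ pairs in any frame (§4.1). Lemma 1 then applies whenever $M<k/2$.

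## 4. The Guarantee: Proof of Theorem 1

Write $H_n=I-2nn^\top$ for the reflection with unit normal $n$, and put $\tau=3\bar c/2$.

### 4.1. Step 1: Isolating the True Meridian

Let $\nu$ be a unit normal of the plane spanned by $o$ and $a^*$. The orthogonal matrix $UH_\nu$ has determinant $-1$ and fixes $a^*$, so it is a reflection $H_m$. Thus $U=H_mH_\nu$. For $a\perp\nu$, the test value of pair $i$ is therefore $w_i\cdot a$, where
$$w_i=H_my_i-x_i .$$
Let $\mathcal E$ be the event that some unit $a\perp\nu$ has $|w_i\cdot a|\le\tau$ for at least $k/4$ outliers.

Outside $\mathcal E$, the algorithm succeeds. Indeed, one of the sampled great circles is the image of $\nu^\perp\cap\mathbb S^2$ under a rotation $Q$ about $o$ by at most $\pi/(2s)\le\bar c/4$. Applying $Q$ to an axis changes test values by at most $\bar c/2$. So all inliers pass $Qa^*$, and at least $k$ pairs pass the candidate $\hat a$ on that circle. Each of these pairs has $|w_i\cdot Q^\top\hat a|\le\tau$, so fewer than $k/4$ of them are outliers. Lemma 1 applies.

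It remains to bound $\mathbb P(\mathcal E)$. This event depends only on the lines $\pm m$ and $\pm\nu$.

**Lemma 3.** *The joint law of $(\pm m,\pm\nu)$ has density at most $4/\pi$ relative to two independent uniform lines.*

*Proof.* Both laws are invariant under simultaneous rotation, so each is determined by the angle $\gamma\in[0,\pi/2]$ between the lines. For independent lines, $\gamma$ has density $\sin\gamma$. Here $2\gamma=\omega$, so $\gamma$ has density $\frac4\pi\sin^2\gamma$. ∎

At the cost of a factor $4/\pi$, we now treat $m$ and $\nu$ as independent and uniform.

### 4.2. Step 2: Two Axes Share Few Outliers

The following calculation is proved in Appendix A.

**Lemma 4** (*random reflections*). *Let $z,z'$ be unit vectors at distance $d$, let $0<u\le2$, and let $n$ be uniform on $\mathbb S^2$. Then*
$$\frac{u^2}{4(d+u)}\le\mathbb P\big(\|H_nz-z'\|\le u\big)\le\frac{3u^2}{\max\{d,2u\}} .$$

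Put $\psi_i=\|w_i\|$. A pair with small $\psi_i$ passes many axes, so we sort the outliers by this quantity.

**Proposition 1.** *Fix $m$, a number $0<u\le2$, and unit vectors $a,a'$ with $\theta=\|a\times a'\|>0$. The number of outliers with*
$$u/2<\psi_i\le u,\qquad|w_i\cdot a|\le\tau,\qquad|w_i\cdot a'|\le\tau$$
*is $\lesssim t/(u\theta)$.*

*Proof.* For each such outlier, let
$$G_i=\{n\in\mathbb S^2:\|H_nx_i-H_my_i\|\le\tau\}.$$
If $n\in G_i$, the rotation $H_mH_n$ fits pair $i$. So no point lies in more than $t$ of these sets. By Lemma 4, each has normalized area at least $\tau^2/(4(u+\tau))$. If $u\le4\tau$, there are therefore at most $20t/\tau\le80t/u$ sets, which suffices.

Suppose $u>4\tau$, so that each area is at least $\tau^2/(5u)$. For $n\in G_i$, the vector $H_nx_i-x_i$ is parallel to $n$ and within $\tau$ of $w_i$. Its length is at least $u/4$, and its inner products with $a$ and $a'$ are at most $2\tau$ in magnitude. Hence
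$$|n\cdot a|\le r,\qquad|n\cdot a'|\le r,\qquad\text{where }r=8\tau/u. \tag{1}$$

Write $a'=(a\cdot a')a+\theta e$ with $e\perp a$ a unit vector. Then (1) gives $|n\cdot e|\le r':=2r/\theta$. The set where $|n\cdot a|\le r$ and $|n\cdot e|\le r'$ has normalized area at most $2rr'$. For $r'\ge1/2$, this follows from the first constraint alone. For $r'<1/2$, the joint density of the two coordinates is below $1/4$ on the set.

So all the $G_i$ lie in a set of area $\lesssim\tau^2/(u^2\theta)$, which they cover at most $t$ times. Dividing by $\tau^2/(5u)$ finishes the proof. ∎

### 4.3. Step 3: A Weighted Second Moment

Call an outlier *grazing* if $\psi_i\le t/k$. By Lemma 4,
$$\mathbb P_m(\psi_i\le u)\le\frac{3u^2}{\max\{\Delta,2u\}} . \tag{2}$$
By Markov's inequality, at least $k/8$ outliers are grazing with probability at most $12Mt/k^2$. This is within the claimed bound.

Fix $m$, and put $h=\lceil k/8\rceil$. Let $\Omega$ be the set of $\nu$ for which there are a unit vector $a(\nu)\perp\nu$ and a set $J(\nu)$ of exactly $h$ non-grazing outliers with $|w_i\cdot a(\nu)|\le\tau$. These conditions are semialgebraic, so the choices can be made measurably. Put $J(\nu)=\varnothing$ outside $\Omega$, and define
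$$q=\mathbb P_\nu(\nu\in\Omega),\qquad p_i=\mathbb P_\nu\big(i\in J(\nu)\big).$$
If $\mathcal E$ holds and fewer than $k/8$ outliers are grazing, then $\nu\in\Omega$. It therefore suffices to bound $\mathbb E_m q$.

Let $\eta=1/\Lambda<1/2$, and let $Z=\sum_i\psi_i^{-1-\eta}$, summed over the non-grazing outliers. We have $\sum_ip_i=qh$. With $\nu'$ an independent copy of $\nu$, the Cauchy–Schwarz inequality gives
$$(qh)^2\le Z\sum_i\psi_i^{1+\eta}p_i^2=Z\;\mathbb E_{\nu,\nu'}\sum_{i\in J(\nu)\cap J(\nu')}\psi_i^{1+\eta}. \tag{3}$$

Let $\nu,\nu'\in\Omega$ and $\theta=\|a(\nu)\times a(\nu')\|$. The last sum in (3) is at most $3h$. By Proposition 1 with $u=2,1,\frac12,\dots$, it is also
$$\lesssim\sum_uu^\eta\,\frac t\theta\lesssim\frac{\Lambda t}\theta .$$
Since $a(\nu')\perp\nu'$, we have $\theta\ge|a(\nu)\cdot\nu'|$. For fixed $\nu\in\Omega$ and uniform $\nu'$, this lower bound is uniform on $[0,1]$. The expectation in (3) is thus
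$$\lesssim q\Lambda\int_0^1\min\{k,t/\theta\}\,d\theta\lesssim q\Lambda t\log(k/t).$$
It follows that
$$q\lesssim\frac{Z\Lambda t\log(k/t)}{k^2}. \tag{4}$$

Finally, put $D=\max\{\Delta,t/k\}$, so that $D^{-\eta}\le e$. Summing (2) over dyadic $u$ with $t/k<u\le2$ gives
$$\mathbb E_mZ\lesssim M\sum_u\frac{u^{1-\eta}}{\max\{D,u\}}\lesssim MD^{-\eta}\Big(1+\frac1\eta\Big)\lesssim M\Lambda .$$
Averaging (4) over $m$ proves Theorem 1. ∎

**Random Clutter.** The proof has enough slack to absorb random outliers as well. The following is proved in Appendix B.

**Corollary 1.** *In the setting of Theorem 1, add $M_0\ge2$ independent uniform pairs from $\mathbb S^2\times\mathbb S^2$, not counted in $M$, $t$ or $\Delta$. If $k\ge C\big(\sqrt{cM_0\log M_0}+\log M_0\big)$ for a large absolute constant $C$, the bound of Theorem 1 increases by at most $1/M_0$.*

## 5. The Limit: Proof of Theorem 2

**Basic Idea.** We match a tiny patch of the sphere to a copy at twice the scale. No rotation fits two of these matches, because rotations preserve distances. The axis test, however, accepts an entire strip of the patch. As the axis moves along a meridian, the strip slides across the patch. So it suffices for the patch to contain a long segment in every direction.

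**Lemma 5** (*discrete Besicovitch set*; cf. [8, 10]). *For $N=2^n$ with $n\ge1$, there is $K\subset\mathbb Z^2\cap[-N,N]^2$ with $|K|\le56N^2/n$ and the following property. For every $g\in\mathbb R^2$, there are $N$ points $p\in K$ whose values $g\cdot p$ lie in an interval of length $4\|g\|$.*

Appendix C includes a proof.

**The Outliers.** Let $N$ be the power of two with $4000k/t<N\le8000k/t$. Put $\lambda=5c$ and $r=\lambda N$. Then $r\lesssim ck/t$, and $r\le1/100$ by the choice of $c_0$. If $c\le c_0(t/k)^2$, take $K$ from Lemma 5. Otherwise take $K=\{1,\dots,N\}^2$.

For a unit vector $z$, fix a linear isometry $T_z:\mathbb R^2\to z^\perp$ and put
$$\Phi_z(p)=\sqrt{1-\|p\|^2}\,z+T_zp .$$
On the disk $\|p\|\le1/10$, this map multiplies distances by a factor between $1$ and $1.1$. It also satisfies $\|\Phi_z(p)-z-T_zp\|\le\|p\|^2$.

Choose three distinct unit vectors $z_1,z_2,z_3$ within $1/20$ of $z_0=-(1,1,1)/\sqrt3$. The outliers are $t$ copies of each pair
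$$(y,x)=\big(\Phi_{e_j}(2\lambda p),\ \Phi_{z_j}(\lambda p)\big),\qquad j\in\{1,2,3\},\quad p\in K. \tag{5}$$
Their number $3t|K|$ is as claimed. They satisfy $\|y-e_j\|\le4r$ and $\|x-z_j\|\le2r$, so they are $1$-gross.

A rotation that fits two pairs forces $\|y-y'\|-\|x-x'\|\le2c$. For distinct pairs of (5) in the same patch, this difference is at least $0.9\lambda>2c$. For pairs in different patches, it exceeds $1$. So the outliers are $t$-scattered.

**Proposition 2.** *For every $U$, every great circle contains an axis that more than $k$ of the outliers pass.*

*Proof.* The points $U^\top e_1,U^\top e_2,U^\top e_3$ form an equilateral triangle of side $\sqrt2$. Choose $e$ on the great circle and parallel to the plane of this triangle. The width of the triangle in direction $e$ is at least $\sqrt{3/2}$, so some $j$ has $|(U^\top e_j-z_0)\cdot e|>0.6$. Then $v=U^\top e_j-z_j$ has $|v\cdot e|\ge1/2$. We can therefore parametrize the circle by arc length as $a(h)$ so that
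$$v\cdot a(h)=A\sin h,\qquad A\ge1/2 .$$
As $h$ ranges over $[-20r,20r]$, the values $A\sin h$ cover $[-9r,9r]$.

For the pair of patch $j$ indexed by $p$,
$$\|U^\top y-x-v-Bp\|\le10r^2,\qquad B=\lambda\big(2U^\top T_{e_j}-T_{z_j}\big). \tag{6}$$
Here $\|B\|\le3\lambda$ and $\|Bp\|\le5r$. Put $g=B^\top a(0)$. For $|h|\le20r$, the test value of this pair at $a(h)$ is within $110r^2$ of
$$A\sin h+g\cdot p .$$

*Case $c\le c_0(t/k)^2$.* Here $110r^2\le\bar c/2$. Lemma 5 gives $N$ points whose values $g\cdot p$ lie in an interval of length $12\lambda=600\bar c$. At least $N/600$ of these values are within $\bar c/2$ of a single number $\mu\in[-5r,5r]$. Choose $h$ with $A\sin h=-\mu$. Then at least $tN/600>k$ outliers pass $a(h)$.

*Remaining case.* Each test value has opposite signs at $h=\pm20r$ and is $2$-Lipschitz in $h$. So each pair passes $a(h)$ on a subinterval of length at least $\bar c/2$. By averaging, some $a(h)$ is passed by at least $tN^2\bar c/(80r)=tN/4000>k$ outliers. ∎

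**Conclusion.** There are only $k$ inliers, so by Proposition 2 every candidate $a$ is passed by an outlier. For some $j$, we then have $|e_j\cdot Ua-z_j\cdot a|\le\bar c+6r$. Lemma 2, applied to the three pairs $(e_j,z_j)$, gives
$$\mathbb P\big(\|\hat R-I\|\le\rho\big)\lesssim\rho+r\lesssim\rho+ck/t .$$
This proves Theorem 2. ∎

## 6. The Global Variant: Proof of Theorem 3

An axis that is free to move on the whole sphere can turn the accepted strip as well as slide it. For small $c$, a single segment of outliers therefore suffices. For larger $c$, curvature matters and several arcs are needed. We give the two examples here and prove (i) in Appendix D.

**Proof of (iii).** Use (5) with $t=1$, with only the patch $j=1$, and with $N=k+1$ and $K=\{1,\dots,N\}\times\{0\}$. Since $c\le c_0/k^2$, we have $10r^2\le\bar c$. For any $U$, choose a unit $a$ orthogonal to $v$ and to the first column of $B$. By (6), all $k+1$ outliers pass $a$. The candidate is therefore passed by an outlier, and Lemma 2 concludes as in §5. ∎

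**Proof of (ii).** Put $N=\lceil2k/t\rceil$, $\lambda=5c$, $r=\lambda N\le1/100$ and $d=\bar c/(5r^2)$. The outliers are $t$ copies of each pair
$$x=-e_1,\qquad y=\Big(\sqrt{1-\zeta^2}\cos\lambda p,\ \sqrt{1-\zeta^2}\sin\lambda p,\ \zeta\Big),$$
where $p\in\{1,\dots,N\}$ and $\zeta\in d\mathbb Z\cap[-\frac45,\frac45]$. They are $1$-gross. They are $t$-scattered because distinct points $y$ are more than $2c$ apart. Their number is
$$M\le tN(1+2/d)\lesssim k+ck^3/t^2 .$$

The point $u=Ux$ is uniform. With probability at least $0.55$, it has $u_1\le1/2$ and $|u_3|\le4/5$. On this event, pick one of the heights $\zeta$ with $|u_3-\zeta|\le d$, and put
$$\kappa=\frac{u_3-\zeta}{\sqrt{1-\zeta^2}-u_1},\qquad\text{so that }|\kappa|\le10d .$$
Every outlier at height $\zeta$ satisfies
$$|(y-u)\cdot(\kappa,0,1)|=|\kappa|\sqrt{1-\zeta^2}\,(1-\cos\lambda p)\le5dr^2=\bar c .$$
So at least $tN\ge2k$ pairs pass the unit axis $a$ for which $Ua$ is parallel to $(\kappa,0,1)$. The candidate is then passed by at least $k$ outliers.

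Let $X$ count the outliers for which the event of Lemma 2 holds with $\rho=5c$ and $\xi=\bar c$. On the event above, $\|\hat R-I\|\le5c$ forces $X\ge k$. By Lemma 2 and Markov's inequality,
$$\mathbb P(X\ge k)\lesssim cM/k\lesssim c+(ck/t)^2 .$$
For small $c_0$, this probability is at most $0.05$. The success probability is thus at most $0.45+0.05$. ∎

## 7. Discussion and Future Work

Two design choices matter for axis-first search against structured outliers. The first is the random frame, which costs $O(\ell)$ time. The second is to verify one candidate per meridian in $\mathrm{SO}(3)$. For small $c$ and $t=1$, omitting either one reduces the tolerance from $k^2/\log k$ to $k$.

Our lower bounds concern the algorithms defined in §1. They do not apply to methods that vote directly in $\mathrm{SO}(3)$, such as [7], and we have not analyzed variants that keep several peaks. Our guarantees assume unit vectors. Their constants are not optimized and do not predict the numerical error that [1] observed at $s=90$.

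Two logarithmic gaps remain. We do not know whether the factor $\Lambda^2$ is needed when outliers may have very small residuals. We also do not know whether the factor $\log(k/t)$ is needed throughout the range $c_0(t/k)^2<c\le c_0t/k$.

## Appendix A. Proof of Lemma 4

The distance $\|H_nz-z\|=2|n\cdot z|$ is uniform on $[0,2]$, and the law of $H_nz$ is invariant under rotations about $z$. A cap of chordal radius $u$ has area $\pi u^2$. So $H_nz$ has density $1/(4\pi\|w-z\|)$ at $w$, relative to surface area.

On the cap of radius $u$ about $z'$, this density is at least $1/(4\pi(d+u))$, which gives the lower bound. If $d\ge2u$, the density there is at most $1/(2\pi d)$, so the probability is at most $u^2/(2d)$. If $d<2u$, the event implies $\|H_nz-z\|\le3u$, which has probability at most $3u/2$. ∎

## Appendix B. Proof of Corollary 1

For a uniform pair and unit vectors $a,b$, the numbers $x\cdot a$ and $y\cdot b$ are independent and uniform on $[-1,1]$. So the number of added pairs with $|y\cdot b-x\cdot a|\le\bar c$ has a mean that is independent of $(a,b)$ and at most $cM_0$. The number fitted by a rotation $R$ has mean $c^2M_0/4$ for every $R$.

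Take $1/M_0$-nets of the two parameter spaces, of size $O(M_0^4)$. Each count lies between the counts at a net point with the threshold shifted by $\pm2/M_0$. These shifts change the means by $O(1)$. By Bernstein's inequality and a union bound, with probability at least $1-1/M_0$, all counts are within $k/16$ of their means.

The added pairs then alter any comparison of two axes, or of two rotations, by at most $k/8$. In §4.1, more than $k-k/8-k/4>k/2$ inliers still pass $\hat a$. In Lemma 1, $\hat R$ still fits at least $k-k/8-t>k/2$ inliers. The rest of the proof is unchanged. ∎

## Appendix C. Proof of Lemma 5

For $\beta\in\{0,1\}^n$, let
$$f_\beta(\xi)=\sum_{i=1}^n\beta_i2^{-i}(\xi-i/n).$$
Let $K_0$ consist of the points $\big(p,\lfloor Nf_\beta(p/N)\rfloor\big)$ for all $\beta$ and all $p\in\{1,\dots,N\}$.

Fix $p$, and put $j=\lceil np/N\rceil$. The first $j$ terms of $f_\beta(p/N)$ have at most $2^j$ possible sums. The remaining terms have total magnitude at most
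$$\sum_{i>j}2^{-i}(i-j+1)/n\le3\cdot2^{-j}/n .$$
So column $p$ has at most $6N/n+2^{j+1}$ points. Each $j$ arises from at most $2N/n$ columns, and hence $|K_0|\le14N^2/n$.

Every slope in $[0,1]$ is within $1/N$ of the slope of some $f_\beta$. The $N$ points of that $\beta$ then lie within distance $2$ of a line with the given slope. Let $K$ be the union of the four images of $K_0$ under $(p,q)\mapsto(p,\pm q)$ and $(p,q)\mapsto(\pm q,p)$. Then $K$ has the same property for every direction. Take the direction orthogonal to $g$. ∎

## Appendix D. Proof of Theorem 3(i)

### D.1. The Maximal Estimate

The theorem of [12] states that, for every $\varepsilon>0$, the maximal average over unit tubes of radius $\delta$ in a given direction maps $L^3(\mathbb R^3)$ to $L^3(\mathbb S^2)$ with norm at most $C_\varepsilon\delta^{-\varepsilon}$. By [13, Theorem 4.10], this implies the Nikodym estimate: the maximal average over such tubes through a given point is bounded on $L^3(\mathbb R^3)$ with norm at most $C_\varepsilon\delta^{-\varepsilon}$.

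For a function $f$ on $\mathrm{SO}(3)$, let $\mathcal N_\delta f(U)$ be the supremum over $a$ of the average of $|f|$ on the $\delta$-neighborhood of $L(a)$. Then, with respect to Haar measure,
$$\|\mathcal N_\delta f\|_3\le C_\varepsilon\delta^{-\varepsilon}\|f\|_3 . \tag{7}$$

This follows by straightening geodesics, as in [14, Proposition 2.3]. Any two points of $\mathrm{SO}(3)=\mathbb{RP}^3$ lie in a common affine chart. By compactness, there are finitely many bounded open balls in affine charts such that any two points lie in one of them. On slightly larger balls, distances and volumes are comparable to the Euclidean ones. The projective line $L(a)$ is covered by its intersections with the balls that contain $U$, and each intersection is a bounded segment through $U$. Rescaling the Euclidean estimate in each chart and summing gives (7).

### D.2. From Axis Counts to Tube Averages

For $c\le\delta\le\sqrt c$, let $f_\delta(R)$ count the outliers with $\|y_i-Rx_i\|\le7\delta$. Then $\|f_\delta\|_1\lesssim M\delta^2$.

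Suppose that a pair is counted at $R_0$. The circle $\{R:Rx_i=y_i\}$ then comes within $7\delta$ of $R_0$. So the rotations that fit this pair occupy measure $\gtrsim c^2\delta$ in the ball of radius $9\delta$ about $R_0$. That ball has measure $\lesssim\delta^3$, and no rotation fits more than $t$ outliers. Hence $\|f_\delta\|_\infty\lesssim t\delta^2/c^2$, and
$$\|f_\delta\|_3^3\lesssim Mt^2\delta^6/c^4 . \tag{8}$$

Now let an outlier $(y,x)$ pass $a$. Let $\alpha$ be the angle between $x$ and $a$, and let $\beta$ be the angle between $y$ and $Ua$. Put
$$\sigma=\sin\frac{\alpha+\beta}2,\qquad d=2\Big|\sin\frac{\alpha-\beta}2\Big|=\min_{R\in L(a)}\|y-Rx\| .$$
Then $d\sigma=|\cos\alpha-\cos\beta|\le\bar c$ and $d\le2\sigma$.

Assign the pair to class $u$, the smallest number in $\{1,\frac12,\frac14,\dots\}$ that is at least $\max\{\sigma,\sqrt c\}$. Put $\delta=c/u\in[c,\sqrt c]$. We have $d\le4\delta$: use $d\le\bar c/\sigma$ if $\sigma\ge\sqrt c$, and $d\le2\sigma$ otherwise.

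As $R$ traverses $L(a)$ at unit angular speed, $Rx$ moves at speed $\sin\alpha\le2\sigma\le2u$. So the residual is at most $6\delta$ on an arc of half-length $\delta/u\le1$. It is at most $7\delta$ on the $\delta$-neighborhood of that arc. The pair therefore contributes to $f_\delta$ on a fraction $\gtrsim\delta/u$ of the $\delta$-neighborhood of $L(a)$.

Let $S_u(U)$ be the maximum, over $a$, of the number of outliers of class $u$ that pass $a$. We have shown that $S_u\lesssim(u/\delta)\,\mathcal N_\delta f_\delta$. By (7), (8) and $u\delta=c$, after renaming $\varepsilon$,
$$\mathbb E\,S_u^3\le C_\varepsilon c^{-\varepsilon}\,\frac{u^3}{\delta^3}\cdot\frac{Mt^2\delta^6}{c^4}=C_\varepsilon\,\frac{Mt^2}{c^{1+\varepsilon}} .$$

There are $O(\log(1/c))$ classes, and this factor can be absorbed into $c^{-\varepsilon}$. So the largest number $S$ of outliers that pass a common axis obeys the same moment bound. By Markov's inequality,
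$$\mathbb P(S\ge k/2)\le C_\varepsilon\,\frac{Mt^2}{c^{1+\varepsilon}k^3}.$$

All inliers pass $a^*$, so at least $k$ pairs pass the candidate. If $S<k/2$, more than $k/2$ of them are inliers, and Lemma 1 applies. When $M<k/2$, we always have $S<k/2$. ∎
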